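# Lost Features and the Minimal Dimension of Optical-Flow Observers for Visual–Inertial Odometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent optical-flow observers estimate velocity and gravity with a state whose size is independent of the number $n$ of features, but they need the direction of motion to vary. This paper proves lower bounds on the state dimension required to do better when frames are sampled and features are lost without notice. We consider continuously differentiable observers that are exact, meaning that a correct initial estimate stays correct without noise. If up to $\ell$ features can be lost per frame, then every such observer with at most $\ell$ real states admits a loss schedule under which, to first order, it learns nothing beyond the epipolar constraints. On a straight level flight with nonconstant acceleration over a nondegenerate scene, the least dimension permitting exponential convergence for all schedules lies between $\ell+1$ and $\ell+31$. Under independent random losses at a fixed rate, and with excitation proportional to $n$, no such observer with $o(n)$ states asymptotically improves on the small-noise covariance of a 27-state epipolar filter. Finally, if only $r$ features are guaranteed to survive each frame, continuous observers, exact or not, need more than $n-3r$ states to converge on straight flights.

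## 1 Introduction

Estimators for monocular visual–inertial odometry (VIO) differ in how much they retain about the scene. Landmark-based observers keep several states per feature [4]. The MSCKF [5] and structureless smoothers [6] eliminate the landmarks but buffer their measurements. Filters that use the epipolar constraint as an implicit output, an idea going back at least to [7], retain nothing about individual features.

Global guarantees have recently been obtained for this last class. The observer of [2] is driven by a reconstructed direction of motion. Abi et al. [3] and Bouazza, Berkane and Hamel [1] use the per-feature flow constraints directly in a six-dimensional Riccati observer. Proposition 1 of [1] shows that the resulting error system is uniformly observable exactly under a persistent excitation condition, which fails on every straight flight.

This necessity statement concerns one particular output matrix. Tracked bearings do determine the speed on a straight flight with varying acceleration (see [8]), so another observer of fixed size might avoid the condition. With a fixed feature set this is possible, as Section 5 shows. We study changing feature sets, which [1] leaves open, and prove three results for sampled measurements.

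(i) If $\ell$ features can be lost per frame, every smooth exact observer with at most $\ell$ states is limited, to first order and in the worst case, to the epipolar constraints. This threshold is sharp up to an additive constant (Theorem 1 and Corollary 1).

(ii) Under independent random losses, the additional first-order information available to such an observer with $m$ states is $O(m)$ per frame in expectation, whatever the value of $n$ (Theorem 2). For level flight over a well-spread scene, this gives the optimal small-noise error on a fixed horizon up to constants (Corollary 2).

(iii) If at least two thirds of the features can be lost per frame, a dimension bound also holds for merely continuous observers, without exactness or linearization (Theorem 3).

We know of no earlier lower bound relating the dimension of a VIO observer to feature loss. Counting real-valued messages by Jacobian ranks follows Abelson [9] and Luo and Tsitsiklis [10]. The treatment of random losses adapts the sampling argument of Karger, Klein and Tarjan [11], and (iii) uses a standard form of the Borsuk–Ulam theorem [12].

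**Notation.** Norms are Euclidean or induced, $e_1,e_2,e_3$ is the standard basis of $\mathbb R^3$, and $\operatorname{col}$ denotes vertical stacking. We write $\operatorname{Im}M$ for the column space of $M$, $\succeq$ for the semidefinite order, $u^\times$ for the cross-product matrix, and $\pi_u:=I-uu^\top/\|u\|^2$.

## 2 VIO problem formulation

### 2.1 Sampled model with changing features

The inertial measurement unit (IMU) is ideal, as in [1]. We resolve all vectors in the nonrotating frame obtained by integrating the gyroscope. There $\dot p=v$ and $\dot v=g+a$, with $a$ measured and $g$ an unknown constant vector.

Frames arrive at times $t_k=kh$. Integrating from the initial estimate of $(v(0),g)$ gives reference values $p_k,v_k$. If the initial estimation error is $x\in\mathbb R^6$, the true values are

$$
v_k^x=v_k+\Phi_kx,\qquad p_k^x=p_k+\Psi_kx,\qquad \Phi_k:=[\,I\;\;t_kI\,],\quad \Psi_k:=[\,t_kI\;\;\tfrac12t_k^2I\,].
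$$

Estimating velocity and gravity is thus equivalent to estimating $x$.

The scene consists of static landmarks $P_1,P_2,\dots$. At frame $k$, a set $\mathcal I_k$ of $n$ labels is visible, with $\mathcal I_0=\{1,\dots,n\}$. A subset $\mathcal D_k\subset\mathcal I_k$ is then lost, and $\mathcal I_{k+1}$ is formed by replacing it with the smallest unused labels. The sequence $(\mathcal D_k)$ is the *schedule*. For $\ell<n$, it is *$\ell$-admissible* if $|\mathcal D_k|\le\ell$ for all $k$.

Each visible feature supplies its bearing and its rotation-compensated flow,

$$
y_{k,i}=\operatorname{col}(q_{k,i},s_{k,i})=\psi(P_i-p_k^x,\,v_k^x),\qquad 
\psi(Y,v):=\operatorname{col}\Big(\frac{Y}{\|Y\|},\,-\frac{\pi_Yv}{\|Y\|}\Big). \tag{1}
$$

We write $y_k:=(y_{k,i})_{i\in\mathcal I_k}$ and denote the range by $d_{k,i}$. The noise-free run with $x=0$ in a given scene is called *nominal*, and all Jacobians are evaluated along it.

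**Assumption 1.** There are $d_*,\bar v>0$ such that, in the nominal run under every schedule, $d_{k,i}\ge d_*$, $s_{k,i}\ne0$ and $\|v_k\|\le\bar v$ for all $k$ and $i\in\mathcal I_k$.

### 2.2 Epipolar information

With $\nu_{k,i}:=q_{k,i}\times s_{k,i}=(v^x_k\times q_{k,i})/d_{k,i}$, the constraint used in [1] is $\nu_{k,i}^\top v_k^x=0$. Its excitation matrix is $N_k:=\sum_{i\in\mathcal I_k}\nu_{k,i}\nu_{k,i}^\top$. Using the Sampson weights [13], define the nominal Gramian

$$
\mathcal W_K:=\sum_{k=0}^K\sum_{i\in\mathcal I_k}w_{k,i}\,\Phi_k^\top\nu_{k,i}\nu_{k,i}^\top\Phi_k,\qquad 
w_{k,i}^{-1}:=\|s_{k,i}\times v_k\|^2+\|v_k\times q_{k,i}\|^2 .
$$

Since $\nu_{k,i}\perp v_k$ and $w_{k,i}\|\nu_{k,i}\|^2\le d_*^{-2}$,

$$
x^\top\mathcal W_Kx\le \frac n{d_*^2}\sum_{k=0}^K\|\pi_{v_k}\Phi_kx\|^2. \tag{2}
$$

Let $T_{k,i}:=\partial y_{k,i}/\partial P_i$ and $J_{k,i}:=\partial y_{k,i}/\partial x$. Differentiating (1) gives $\|T_{k,i}\|\le\bar T:=1/d_*+3\bar v/d_*^2$ and

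$$
J_{k,i}x=-T_{k,i}\Psi_kx+\operatorname{col}\big(0,\,-\pi_{q_{k,i}}\Phi_kx/d_{k,i}\big). \tag{3}
$$

Each summand of $\mathcal W_K$ measures the part of (3) that cannot be explained by moving the landmark.

**Lemma 1.** *Under Assumption 1, $\operatorname{dist}(J_{k,i}x,\operatorname{Im}T_{k,i})^2=w_{k,i}(\nu_{k,i}^\top\Phi_kx)^2$.*

*Proof.* We drop the indices. Because $\|q\|=1$ and $q^\top s=0$ identically, $\operatorname{Im}T$ and $\operatorname{Im}J$ lie in the four-dimensional space

$$
\mathcal T:=\{(\delta q,\delta s):\ q^\top\delta q=0,\ s^\top\delta q+q^\top\delta s=0\}.
$$

If $T\,\delta Y=0$, the first block gives $\delta Y=cq$. The second block then gives $cs/d=0$, so $c=0$. Hence $T$ has rank three.

The function $(q,s)\mapsto v^\top(q\times s)$ vanishes on $\psi(\cdot,v)$, so its gradient $\beta:=\operatorname{col}(s\times v,\,v\times q)$ is orthogonal to $\operatorname{Im}T$. Since $v\in\operatorname{span}\{q,s\}$, both blocks of $\beta$ are parallel to $\nu$, and thus $\beta\in\mathcal T$. The distance therefore equals $|\beta^\top Jx|/\|\beta\|$. Finally, $\|\beta\|^2=1/w$, and $\beta^\top Jx=-\nu^\top\Phi x$ by (3). ∎

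### 2.3 The class of observers

An *observer of dimension $m$* is a recursion

$$
z_k=F_k(z_{k-1},y_k)\in\mathbb R^m,\qquad \hat x_k=H_k(z_{k-1},y_k),\qquad z_{-1}=0. \tag{4}
$$

The maps $F_k,H_k$ may depend arbitrarily on $k$, the IMU record, the initial estimate and the label history $\mathcal I_0,\dots,\mathcal I_k$. Only the memory of visual measurements is counted, including any buffer of past flows. The set $\mathcal D_k$ is revealed at frame $k+1$, after $z_k$ has been formed.

**Definition 1.** For a given class of schedules, an observer is

- *regular* if $F_k,H_k$ are $C^1$ near their nominal arguments;
- *exact* if, for each $k$, noise-free data with $x=0$ give $\hat x_k=0$ for all landmark positions near the nominal ones;
- *convergent* if it is regular and exact and $\partial\hat x_k/\partial x\to I$ as $k\to\infty$.

Any regular observer satisfying a bound $\|x-\hat x_k\|\le C\lambda^k\|x\|$ with $\lambda<1$, for small $x$ and nearby scenes, is convergent. Convergence is therefore weaker than the type of guarantee proved in [1].

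To measure accuracy, let the initial error be $\varepsilon x$ and add noise $\varepsilon\eta$ to the measurements. Here $x$ and $\eta$ are centered, uncorrelated and independent of the schedule, with covariances $Q^{-1}\succ0$ and $I$. Unequal bearing and flow noise levels can be absorbed in the unit of time.

Let $J_K$ stack the blocks $J_{k,i}$ with $k\le K$, and let $L_K:=\partial\hat x_K/\partial(y_0,\dots,y_K)$. The error of a regular exact observer is $\varepsilon[(I-L_KJ_K)x-L_K\eta]+o(\varepsilon)$. Given the schedule, its *small-noise covariance* is

$$
\Sigma_K:=(I-L_KJ_K)Q^{-1}(I-L_KJ_K)^\top+L_KL_K^\top. \tag{5}
$$

## 3 Observer design

We first construct the observers against which the lower bounds are compared. A *row* is an affine function $\rho:\mathbb R^6\to\mathbb R$, computed from the data, that vanishes at the true $x$ when there is no noise. Rows with undefined coefficients are omitted. For $\lambda\in(0,1]$, set

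$$
\hat x_k:=\arg\min_\xi\Big\{\lambda^k\xi^\top Q\xi+\sum\rho(\xi)^2\Big\},
$$

where the sum covers the rows formed up to frame $k$. It suffices to store $\Omega_k:=\sum\nabla\rho\,\nabla\rho^\top$ and $\sum\rho(0)\nabla\rho$, which takes $21+6=27$ numbers. The normal equations give

$$
(\lambda^kQ+\Omega_k)(x-\hat x_k)=\lambda^kQx+\sum\rho(x)\nabla\rho. \tag{6}
$$

The **epipolar filter** uses the rows $\rho_{k,i}(\xi):=\sqrt{w_{k,i}}\,\nu_{k,i}^\top v_k^\xi$, evaluated with the measured bearings and flows. For $\lambda=1$, it is a sampled information form of the Riccati observer of [1], with per-feature weights and zero process weight.

To link consecutive frames, define $c_{k,i}:=-(e_3^\top q_{k,i})\,s_{k,i}/\|s_{k,i}\|^2$. Equation (1) gives $-s^\top v=d\|s\|^2$, so $c_{k,i}^\top v_k^x=e_3^\top(P_i-p_k^x)$. Every nonempty group $G\subset\mathcal I_{k-1}\cap\mathcal I_k$ therefore supplies the row

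$$
\rho_{k,G}(\xi):=|G|^{-1/2}\sum_{i\in G}\Big[c_{k,i}^\top v_k^\xi-c_{k-1,i}^\top v_{k-1}^\xi+e_3^\top(p_k^\xi-p_{k-1}^\xi)\Big]. \tag{7}
$$

The **link filter** adds one such row per frame to the epipolar filter. Let $u_k$ be the unit eigenvector of $N_k$ for its smallest eigenvalue, oriented by $u_k^\top\sum_is_{k,i}<0$. Without noise, $u_k=v_k^x/\|v_k^x\|$ whenever $N_k$ has rank two. The filter stores $u_k$ and the scalars $u_k^\top c_{k,i}$ for the $\ell+1$ smallest visible labels. If one of these quantities is undefined, it stores zeros and omits the next link row.

Under an $\ell$-admissible schedule, at least one label stored at frame $k-1$ survives. For the smallest such label $i$, the filter uses (7) with $G=\{i\}$ and with $c_{k-1,i}$ replaced by $u_{k-1}u_{k-1}^\top c_{k-1,i}$. This replacement does not change $\rho_{k,G}(x)$. The dimension is $27+3+(\ell+1)=\ell+31$.

**Assumption 2.** The flight is level, $e_3^\top v(t)\equiv0$, and for some $K_0$ the sequence $v_0,\dots,v_{K_0}$ is not affine in $k$. Under every schedule considered, each $N_k$ has rank two and the visible landmarks satisfy $\chi_i:=e_3^\top(P_i-p_0)\ge d_*$.

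On a straight flight with $n\ge2$, the rank condition holds if no plane contains the flight line and two landmarks.

**Proposition 1.** *Let Assumption 1 hold.*

*(a) The epipolar filter is regular and exact. For $\lambda=1$, it has $\Sigma_K=(Q+\mathcal W_K)^{-1}$. For $\lambda<1$, it is convergent on every schedule for which some $\mathcal W_K$ is positive definite.*

*(b) Under Assumption 2, the link filter with $\lambda<1$ is convergent for all $\ell$-admissible schedules. Moreover, whenever the true flight satisfies Assumption 2, its noise-free error obeys $\|x-\hat x_k\|\le\lambda^k\|Q\|\,\|x\|/\lambda_{\min}(\Omega_{K_0})$ for $k\ge K_0$, with $\Omega_{K_0}\succ0$.*

*Proof.* All coefficients are smooth near the nominal data. For $u_k$, this holds because the smallest eigenvalue of $N_k$ is simple. Without noise, the last term of (6) vanishes. This gives exactness, and it gives exponential convergence for $\lambda<1$ as soon as the nondecreasing sequence $\Omega_k$ becomes positive definite.

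For the epipolar filter, $\Omega_K=\mathcal W_K$ in the nominal run. With noise, $\rho_{k,i}(\varepsilon x)=\varepsilon\beta^\top\eta_{k,i}/\|\beta\|+o(\varepsilon)$, where $\beta$ is as in Lemma 1. The variables $\beta^\top\eta_{k,i}/\|\beta\|$ are uncorrelated with unit variance, so (6) gives the covariance in (a).

For (b), write $\Phi_k\xi=\alpha_kv_k^x+\delta_k$ with $\delta_k\perp v_k^x$. Since $\Psi_k-\Psi_{k-1}=\frac h2(\Phi_k+\Phi_{k-1})$, the linear part of the bracket in (7) is

$$
\chi_i(\alpha_k-\alpha_{k-1})+c_{k,i}^\top\delta_k-c_{k-1,i}^\top\delta_{k-1}+\tfrac h2e_3^\top(\delta_k+\delta_{k-1}). \tag{8}
$$

For the link filter, the term $c_{k-1,i}^\top\delta_{k-1}$ is absent. Suppose that $\xi^\top\Omega_{K_0}\xi=0$. The epipolar rows force $\delta_k=0$ for $k\le K_0$, and (8) then forces all $\alpha_k$ to equal one value $\alpha$. Thus $\alpha v_k^x=\Phi_k\xi$ is affine in $k$. It follows that $\alpha=0$ and $\xi=0$. ∎

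## 4 Lower-bound analysis

An exact observer must be insensitive to the position of a lost landmark. Later frames say nothing about that landmark, so the observer must disregard every direction of its state that the landmark has influenced. In doing so it also disregards whatever the surviving features have written in those directions.

### 4.1 Remembered features

Let $M_{k,i}:=\partial z_k/\partial P_i\in\mathbb R^{m\times3}$ and $A_k:=\partial F_k/\partial z$. These matrices are determined by $\mathcal I_0,\dots,\mathcal I_k$. Define

$$
\mathcal V_k:=\sum_{i\in\mathcal D_0\cup\dots\cup\mathcal D_k}\operatorname{Im}M_{k,i},\qquad 
\mathcal U_k:=\{i\in\mathcal I_k\setminus\mathcal D_k:\ \operatorname{Im}M_{k,i}\not\subset\mathcal V_k\}.
$$

The features in $\mathcal U_k$ are said to be *remembered* at frame $k$.

Fix a horizon $K$. Cut the track of each feature $i$ between frames $k$ and $k+1$ unless $i\in\mathcal U_k$. This partitions the measurements up to frame $K$ into *segments*. A segment with $j+1$ frames has *length* $j$. Set

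$$
Z_K:=C_0\sum_{\text{segments}}(\text{length})^3,\qquad C_0:=2(\bar Th+1/d_*)^2,\qquad B_K:=\Phi_0^\top\Phi_0+\Phi_K^\top\Phi_K .
$$

**Proposition 2.** *Let Assumption 1 hold and let the observer be regular and exact. For every schedule considered, every $K$ and every $x$,*

$$
\|L_KJ_Kx\|^2\le\|L_K\|^2\,x^\top(\mathcal W_K+Z_KB_K)x,\qquad \Sigma_K\succeq(Q+\mathcal W_K+Z_KB_K)^{-1}. \tag{9}
$$

*Proof.* Denote the blocks of $L_K$ by $L^{k,i}$. We claim that, if a segment of feature $i$ ends at frame $k$, then

$$
\sum_{k'\le k:\ i\in\mathcal I_{k'}}L^{k',i}\,T_{k',i}=0. \tag{10}
$$

For $k=K$, the sum is $\partial\hat x_K/\partial P_i$, which vanishes by exactness.

For $k<K$, regard $\hat x_K$ as a function of $z_k,y_{k+1},\dots,y_K$, and let $R$ be its Jacobian with respect to $z_k$. By the chain rule, the sum in (10) equals $RM_{k,i}$. A feature $i'\in\mathcal D_0\cup\dots\cup\mathcal D_k$ does not appear after frame $k$, so $RM_{k,i'}=\partial\hat x_K/\partial P_{i'}=0$. Hence $R$ vanishes on $\mathcal V_k$. Since the segment ends at $k$, we have $\operatorname{Im}M_{k,i}\subset\mathcal V_k$, and (10) follows.

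Let $\mathcal K$ be the span of the data vectors that equal $T_{k,i}b$ on one segment, for a fixed $b\in\mathbb R^3$, and vanish elsewhere. Taking differences in (10) shows that $L_K$ vanishes on $\mathcal K$. Thus $L_KJ_K=L_K\tilde J$, where $\tilde J:=\Pi J_K$ and $\Pi$ is the orthogonal projector onto $\mathcal K^\perp$. The segments are disjoint, so

$$
\|\tilde Jx\|^2=\sum_{\text{segments}}\ \min_{b}\sum_{k\in\text{segment}}\|J_{k,i}x+T_{k,i}b\|^2 .
$$

By Lemma 1, the segments of length zero contribute at most $x^\top\mathcal W_Kx$ in total. For a segment of length $j\ge1$ starting at frame $k_1$, choose $b=\Psi_{k_1}x$. The velocity perturbation is affine in time, so its norm on $[0,t_K]$ is at most $(x^\top B_Kx)^{1/2}$. By (3), this segment contributes at most

$$
(j+1)(\bar Tjh+1/d_*)^2\,x^\top B_Kx\le C_0\,j^3\,x^\top B_Kx .
$$

Therefore $\tilde J^\top\tilde J\preceq\mathcal W_K+Z_KB_K$, which proves the first inequality.

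For any $\xi,x\in\mathbb R^6$, we have $\xi^\top x=\xi^\top(I-L_KJ_K)x+\xi^\top L_K\tilde Jx$. The Cauchy–Schwarz inequality and (5) give

$$
(\xi^\top x)^2\le(\xi^\top\Sigma_K\xi)\;x^\top(Q+\tilde J^\top\tilde J)x .
$$

Choosing $x=(Q+\tilde J^\top\tilde J)^{-1}\xi$ yields $\Sigma_K\succeq(Q+\tilde J^\top\tilde J)^{-1}$, and the second inequality follows. ∎

To count the remembered features, we build $\mathcal V_k$ by a scan. Start from $\mathcal V:=A_k\mathcal V_{k-1}$, the span contributed by the features lost earlier, with $\mathcal V_{-1}=\{0\}$. Visit the labels of $\mathcal I_k$ in increasing order. Call $i$ *active* if $\operatorname{Im}M_{k,i}\not\subset\mathcal V$ when it is visited. If $i$ is lost, replace $\mathcal V$ by $\mathcal V+\operatorname{Im}M_{k,i}$.

The scan ends with $\mathcal V=\mathcal V_k$, so every remembered feature is an active survivor. Each active lost feature increases $\dim\mathcal V$. The number $\ell_k$ of active lost features thus satisfies

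$$
\ell_k\le\dim\mathcal V_k-\dim A_k\mathcal V_{k-1}\le m. \tag{11}
$$

We call an observer *reset-free* if $A_k$ is always invertible for $k\ge1$. This holds, for example, when $F_k(\cdot,y)$ is the flow map of a smooth differential equation. In that case (11) telescopes to $\sum_k\ell_k\le m$.

### 4.2 Worst-case losses and necessity of excitation

**Theorem 1.** *Let Assumption 1 hold, and let an observer of dimension $m\le\ell$ be regular and exact for all $\ell$-admissible schedules. Then there is an $\ell$-admissible schedule such that, for all $K$ and $x$,*

$$
\|L_KJ_Kx\|^2\le\|L_K\|^2\,x^\top\mathcal W_Kx,\qquad \Sigma_K\succeq(Q+\mathcal W_K)^{-1}. \tag{12}
$$

*If the observer is reset-free, this schedule loses at most $m$ features during the entire run.*

*Proof.* Construct the schedule recursively. Given $\mathcal I_0,\dots,\mathcal I_k$, run the scan and declare a feature lost exactly when it is active. Then $|\mathcal D_k|=\ell_k\le m\le\ell$ by (11), and $\sum_k|\mathcal D_k|\le m$ in the reset-free case. There are no active survivors, so every $\mathcal U_k$ is empty and every $Z_K$ is zero. Proposition 2 gives (12). ∎

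By Proposition 1(a), the epipolar filter attains the covariance bound in (12) with equality. The first inequality says that errors in $\ker\mathcal W_K$ receive no first-order correction, which yields the dimension threshold.

**Corollary 1.** *Consider a straight flight satisfying Assumptions 1 and 2. The least dimension $m^*$ of an observer that is convergent for all $\ell$-admissible schedules satisfies*

$$
\ell+1\le m^*\le\ell+31 .
$$

*Proof.* The upper bound is Proposition 1(b). Let the flight be along $e_1$ and take $x=\operatorname{col}(e_1,0)$. By (2), $x^\top\mathcal W_Kx=0$. If $m\le\ell$, Theorem 1 gives a schedule on which $(\partial\hat x_K/\partial x)\,x=L_KJ_Kx=0$ for every $K$. The observer is therefore not convergent. ∎

The uncorrected error has no gravity component, so knowledge of gravity would not remove it.

Theorem 1 also makes excitation necessary on general trajectories. Suppose that an observer as in the theorem achieves $\|I-L_KJ_K\|\le\frac12$ with noise gain $\|L_K\|\le\Gamma$ under every $\ell$-admissible schedule. On the schedule of the theorem, (12) gives $\mathcal W_K\succeq I/(4\Gamma^2)$. Applying (2) to errors with zero gravity component, we obtain

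$$
\sum_{k=0}^K\pi_{v_k}\succeq\frac{d_*^2}{4n\Gamma^2}\,I .
$$

This condition involves only the motion. If the same performance is required from every initial frame, it must hold on every window. For speeds bounded away from zero, this is the sampled form of the motion excitation condition of [1].

### 4.3 Random losses

The schedule of Theorem 1 depends on the observer. We now replace it by a *$\gamma$-random* schedule: given $\mathcal I_0,\dots,\mathcal I_k$, the features of $\mathcal I_k$ are lost independently, each with probability at least $\gamma>0$.

**Theorem 2.** *Let Assumption 1 hold, and let an observer of dimension $m$ be regular and exact for all schedules. Under a $\gamma$-random schedule, (9) holds with*

$$
\mathbb E\,Z_K\le 6C_0\,\gamma^{-4}Km .
$$

*If the observer is reset-free, then $\mathbb E\,Z_K\le6C_0\gamma^{-4}m$ for every $K$.*

*Proof.* Reveal the losses in the order of the scan. Whether a feature is active is decided before its own fate is revealed, and it is then lost with probability at least $\gamma$. The expected number of active features is therefore at most $\gamma^{-1}\mathbb E\,\ell_k$. In particular, $\mathbb E|\mathcal U_k|\le\gamma^{-1}\mathbb E\,\ell_k$.

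A segment of positive length starts at a pair $(k,i)$ with $k<K$ and $i\in\mathcal U_k$. Its length is at most the number of frames after $k$ in which $i$ is visible. The history $\mathcal I_0,\dots,\mathcal I_{k+1}$ determines $\mathcal U_k$. Given this history, that number of frames is stochastically dominated by a geometric variable on $\{1,2,\dots\}$ with parameter $\gamma$, whose third moment is at most $6\gamma^{-3}$. Hence

$$
\mathbb E\,Z_K\le6C_0\gamma^{-3}\sum_{k<K}\mathbb E|\mathcal U_k|\le6C_0\gamma^{-4}\,\mathbb E\sum_{k<K}\ell_k .
$$

Both claims now follow from (11). ∎

Suppose that the excitation is proportional to the number of features, in the sense that $\mathcal W_K\succeq\alpha nKB_K$ almost surely for some $\alpha>0$. Then

$$
\Sigma_K\succeq\frac{(Q+\mathcal W_K)^{-1}}{1+\theta},\qquad \theta:=\frac{Z_K}{\alpha nK},\qquad \mathbb E\,\theta\le\frac{6C_0}{\alpha\gamma^4}\,\frac mn .
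$$

For fixed $\alpha,\gamma,C_0$, the 27-state epipolar filter is thus asymptotically optimal, with constant one, among regular exact observers of dimension $o(n)$.

On a straight flight along $e_1$, take $x=\operatorname{col}(e_1,0)$ and $\xi=\Phi_K^\top e_1$ in the Cauchy–Schwarz step of Proposition 2. By Jensen's inequality, the expected small-noise variance of the along-track velocity is at least $(Q_{11}+2\,\mathbb EZ_K)^{-1}$. For a reset-free observer, this is a positive floor that depends on neither the number of features nor the duration of the flight.

### 4.4 Continuous observers

When the features are renewed quickly, neither exactness nor differentiability is needed. We use the following form of the Borsuk–Ulam theorem [12, Proposition 5.3.2]: an $m$-connected space with a free involution admits no continuous equivariant map to $\mathbb S^m$ with the antipodal action.

**Theorem 3.** *Let $r:=n-\ell\ge1$ and $m\le n-3r$. Consider two flights along $e_1$ with speeds $V^-(t)=V(t)$ and $V^+(t)=V(t)+\Delta$, where $\Delta>0$ and $V$ is positive, bounded, and bounded away from zero. The flights share the IMU record and the initial estimate. Suppose that, for each reachable state $z$, the maps $F_k(z,\cdot)$ and $H_k(z,\cdot)$ are continuous on the noise-free frames with nonzero flows and $\operatorname{rank}N_k=2$.*

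*Then there are an $\ell$-admissible schedule and a static scene for each flight such that the two noise-free runs have the same state and the same along-track velocity estimate at every frame. In one of the runs, the velocity error is therefore at least $\Delta/2$ infinitely often. The ranges and flow magnitudes of the visible features are bounded above and away from zero, uniformly in $k$, $n$ and the observer.*

*Proof.* Call $(P_i-p_k^\pm)/V_k^\pm$ the *scaled position* of landmark $i$ at frame $k$. Since $\psi(VY,Ve_1)=\psi(Y,e_1)$, the scaled position determines the measurement. Fix the targets $Y_j:=(0,j/\ell,1)^\top$ for $j=1,\dots,\ell$, and note that $\ell\ge2r\ge2$.

We maintain the following property: at the start of frame $k$, the two runs have the same state $z_{k-1}$, the same label history, and $r$ old features with the same scaled positions. For $k=0$, give the first $r$ labels the scaled positions $Y_1,\dots,Y_r$.

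To place the $\ell$ new features, define

$$
Y_j^\pm:=\frac{V_{k+1}^\pm Y_j+p_{k+1}^\pm-p_k^\pm}{V_k^\pm},\qquad 
Y_j(\zeta_j):=\frac{1+\zeta_j}2\,Y_j^++\frac{1-\zeta_j}2\,Y_j^-,\qquad \zeta\in[-1,1]^\ell .
$$

In flight $\pm$, a static point with scaled position $Y_j^\pm$ at frame $k$ has scaled position $Y_j$ at frame $k+1$. All these points lie in a fixed compact subset of the half-space $\{e_3^\top Y>0\}$, which gives the stated bounds. Moreover, $\pi_{e_1}Y_j(\zeta_j)$ is a positive multiple of $Y_j$, so $N_k$ has rank two.

Let $f(\zeta)\in\mathbb R^{m+1}$ consist of $z_k$ and the along-track velocity estimate when the new features have scaled positions $Y_j(\zeta_j)$. The map $f$ is continuous and is the same for both flights.

Let $X$ be the union of the faces of $[-1,1]^\ell$ of dimension at most $m+1$. As the $(m+1)$-skeleton of a contractible complex, $X$ is $m$-connected. It does not contain the origin, because $m+1<\ell$. If the odd map $f(\zeta)-f(-\zeta)$ had no zero on $X$, normalizing it would contradict the Borsuk–Ulam theorem. Hence $f(\zeta)=f(-\zeta)$ for some $\zeta\in X$.

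At least $\ell-m-1\ge2r-1$ coordinates of $\zeta$ equal $\pm1$. After replacing $\zeta$ by $-\zeta$ if necessary, at least $r$ of them equal $+1$. In flight $\pm$, give the new feature $j$ the scaled position $Y_j(\pm\zeta_j)$. The two runs then have the same $z_k$ and the same along-track estimate.

Finally, retain $r$ new features with $\zeta_j=1$ and lose the other $\ell$ visible features. A retained feature has scaled position $Y_j^\pm$ in flight $\pm$ at frame $k$, hence $Y_j$ in both flights at frame $k+1$. This completes the induction. ∎

The link filter satisfies the continuity hypothesis and has $n-r+31$ states. By Proposition 1(b), it converges in all scenes of this form when $V(t_k)$ is not affine in $k$. For bounded $r$, the required dimension is therefore $n+O(1)$, or one real state per feature.

## 5 Optimal accuracy in level flight

We now show that the dependence on $m$ in Theorem 2 is of the right order. Fix $K\ge K_0$ and write $\Phi_k\xi=\alpha_kv_k+\delta_k$ with $\delta_k\perp v_k$, as before. Define

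$$
\mu:=\min_{\|\xi\|=1}\sum_{k=0}^K\|\delta_k\|^2,\qquad 
\tau:=\min_{\|\xi\|=1}\Big\{\sum_{k=0}^K\|\delta_k\|^2+\sum_{k=1}^K(\alpha_k-\alpha_{k-1})^2\Big\}.
$$

The number $\mu$ measures the excitation of the direction of motion and vanishes on straight flights. The proof of Proposition 1(b) shows that $\tau>0$.

We assume that, for $k\le K$ and every schedule,

$$
\|s_{k,i}\|\ge s_*>0,\qquad \sum_{i\in\mathcal I_k}\frac{q_{k,i}q_{k,i}^\top}{d_{k,i}^2}\succeq c_*nI \tag{13}
$$

with $c_*>0$. The second inequality is the scene condition of [1], scaled by $n$. For large $n$, both hold if the first $(K+1)n$ landmarks fill a cubic grid in a fixed box below the flight path, since a thin slab contains only a small fraction of the grid.

**Corollary 2.** *Let Assumptions 1 and 2 and condition (13) hold. Let each feature be lost independently with probability $\gamma\in(0,1)$ per frame. For $27\le m\le n$, the infimum over regular exact observers of dimension $m$ satisfies*

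$$
\frac{c}{n\mu+m}\le\inf\,\mathbb E\operatorname{tr}\Sigma_K\le\frac{C}{n\mu+m},
$$

*where $c,C>0$ depend only on $K,h,\gamma,Q,d_*,\bar v,s_*,c_*$ and a lower bound on $\tau$.*

*Proof.* Let the unit vector $\xi$ attain $\mu$. By (2) and (9),

$$
\operatorname{tr}\Sigma_K\ge\xi^\top\Sigma_K\xi\ge\big(\|Q\|+n\mu/d_*^2+Z_K\|B_K\|\big)^{-1}.
$$

Jensen's inequality and Theorem 2 give the lower bound.

For the upper bound, take $\lambda=1$. At each frame, store $\sum_{i\in G}c_{k,i}$ for $j:=\lfloor(m-27)/3\rfloor$ disjoint groups. Add the row (7) to the epipolar rows for each group that survives intact. Let $\Lambda\le n$ be the minimum, over the $K$ transitions, of the number of features in intact groups. In what follows, $c$ and $C$ may change from line to line.

Each measurement enters at most three rows, and the derivatives of the brackets in (7) with respect to the measurements are bounded by (13). Owing to the factor $|G|^{-1/2}$, the linear map from $\eta$ to the row residuals has norm at most $C$. Equation (6) then gives $\Sigma_K\preceq C(Q+\Omega_K)^{-1}$.

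Since $\nu_{k,i}=v_k^\times q_{k,i}/d_{k,i}$, condition (13) gives $N_k\succeq c_*n\|v_k\|^2\pi_{v_k}$. Also $w_{k,i}^{-1}\le\|v_k\|^2(1+\bar v^2/d_*^2)$. For any $\xi$, the epipolar rows therefore contribute at least $cn\sum_k\|\delta_k\|^2$ to $\xi^\top\Omega_K\xi$. By (8) and the inequality $(a+b)^2\ge a^2/2-b^2$, the link rows contribute at least

$$
\tfrac12d_*^2\Lambda\sum_k(\alpha_k-\alpha_{k-1})^2-Cn\sum_k\|\delta_k\|^2 .
$$

Their contribution is nonnegative, so it is also at least any small fixed multiple of this expression. For a small enough multiple, the epipolar rows absorb the negative term, and

$$
\xi^\top\Omega_K\xi\ge c\Big(n\sum_k\|\delta_k\|^2+\Lambda\sum_k(\alpha_k-\alpha_{k-1})^2\Big)\ge\frac c2\,(n\mu+\Lambda\tau)\|\xi\|^2 .
$$

It follows that

$$
\operatorname{tr}\Sigma_K\le\frac{C}{1+n\mu+\Lambda}. \tag{14}
$$

Now take the groups to be singletons. Then $\Lambda$ is the minimum of $K$ binomial variables with parameters $j$ and $1-\gamma$, so

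$$
\mathbb E\,\frac1{1+\Lambda}\le\frac{K}{(j+1)(1-\gamma)}\le \frac Cm .
$$

Together with (14), this gives $\mathbb E\operatorname{tr}\Sigma_K\le C/\max\{n\mu,m\}$, which is the upper bound. ∎

For example, consider the weaving flight $v=V(t)e_1+\kappa U(t)e_2$ with $V>0$ and $0\le\kappa\le1$. Suppose that $V_k$ is not affine and that the sequences $V_k$, $kV_k$, $U_k$, $kU_k$ are linearly independent on $\{0,\dots,K\}$. The horizontal part of $\delta_k$ has magnitude $|(V_ke_2-\kappa U_ke_1)^\top\Phi_k\xi|/\|v_k\|$, so $\mu$ is of order $\kappa^2$. By continuity, $\tau$ is bounded below uniformly in $\kappa$. The optimal small-noise error is thus of order $(n\kappa^2+m)^{-1}$. Extra states improve its order only once their number exceeds $n\kappa^2$.

Feature loss is essential to these lower bounds. Without losses, the single group $G=\mathcal I_0$ gives $\Lambda=n$ in (14). An observer with 30 states then has small-noise covariance $O(1/n)$ even on a straight flight.

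## 6 Conclusions

When sampled features can disappear without notice, the excitation requirement of [1] applies, in the worst case, to every regular exact observer with no more states than the number of features that can be lost per frame. In level flight, 31 further states remove it. Under random losses and excitation proportional to $n$, a reweighted and sampled form of that observer has asymptotically optimal small-noise covariance among regular exact observers of dimension $o(n)$.

The covariance results are first order and do not address the speed bias reported in [1]. The dependence on the loss probability has not been optimized. Whether merely continuous observers need $\Omega(\ell)$ states when $\ell$ is a small fraction of $n$ remains open.
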